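\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[total={6.2in,8.75in}]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Real}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}

\title{Sharp Dimension Thresholds for\\ Tensor Generalized Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal imaging studies often have few subjects relative to the number of parameters, even after a low rank structure is imposed on the coefficient array. For $n$ subjects, a fixed number $m$ of visits and $p$ free parameters, the tensor generalized estimating equations (GEE) estimator of Zhang, Li, Zhou and Shen was shown to be consistent when $p=o(n^{1/2})$ and asymptotically normal when $p=o(n^{1/3})$. In this article, we determine the exact ranges for the same estimator in terms of $N=nm$. Under weak dependence over time, $m$ may grow at any rate, so $p$ may exceed $n$. A consistent root exists when $p=o(N^{2/3})$, and every standardized contrast is asymptotically standard normal when $p=o(N^{1/2})$. Both ranges are sharp. In particular, when $p$ is a large multiple of $N^{2/3}$, a logistic GEE can have no root near the truth, even with the correct working correlation. Normality with the sandwich variance holds throughout $p=o(N^{2/3})$ after a shift in one nonrandom direction. For sub-Gaussian random images and fixed $m$, consistency and shifted normality extend to $p=o(n/\log n)$.
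\end{abstract}

\section{Introduction}

Many neuroimaging studies follow their subjects over time, and record an image and a clinical outcome at each visit. To relate the two, \citet{Zhang2014} proposed tensor generalized estimating equations, which combine the GEE of \citet{LiangZeger1986} with the low rank tensor regression model of \citet{Zhou2013}. The low rank structure greatly reduces the dimension, but the dimension is still not small. Their Alzheimer's disease data have 88 subjects with 5 visits each, and even a rank one coefficient for their $32\times32\times32$ images has 94 free parameters. It is therefore important to know how many parameters the method can support, and whether additional visits help as additional subjects do.

The main results of \citet{Zhang2014}, their Theorems 3 and 4, treat $n$ subjects with a fixed number $m$ of visits and $p$ free parameters. They give a consistent root when $p=o(n^{1/2})$, and asymptotic normality when $p=o(n^{1/3})$. A journal version appeared as \citet{Zhang2019}; our numbering refers to the preprint. The two ranges are those obtained by \citet{Wang2011} for vector covariates. For fixed $p$, \citet{XieYang2003} studied GEE with growing cluster sizes.

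Wider ranges are known for related estimators. The scale $p\asymp n^{1/2}$ for normality appears in \citet{Portnoy1988} and \citet{HeShao2000}. For M-estimators in linear models, \citet{Portnoy1985} and \citet{Mammen1989} obtained expansions up to $n^{2/3}$, apart from logarithmic factors. Mammen's result, which needs only a leverage condition on the design, is the closest precursor of ours. For general estimating equations, \citet{GaussNagler2024} proved existence under a one-sided Lipschitz condition. In their regression examples they need $p\log p=o(n)$ for consistency and about $p^2=o(n)$ for normality. \citet{Lin2024} identified the bias of a root up to $n^{2/3}$, again apart from logarithmic factors, assuming identically distributed data, sub-exponential estimating functions and a consistent root. Higher dimensions can be reached by replacing the estimator with a debiased one; see \citet{ChangKuchibhotla2026} and the references therein. These results do not determine when the GEE itself has a consistent root. With a nonlinear link and a nondiagonal working correlation, the GEE is in general neither a gradient nor monotone.

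In this article, we settle this question and the corresponding one for normality. Write $N=nm$. For nonrandom images, we show that a consistent root exists when $p=o(N^{2/3})$, and that it is asymptotically normal in every direction when $p=o(N^{1/2})$. We show by examples that neither range can be enlarged. Between the two thresholds, the only departure from the classical limit is a shift in a single nonrandom direction. For sub-Gaussian random images and fixed $m$, consistency and shifted normality hold up to $p=o(n/\log n)$.

Two features of these results appear to be new for vector covariates as well. First, $N^{2/3}$ is a true boundary for the existence of the estimator. An incidental parameter bias of the kind found by \citet{NeymanScott1948} can push a few fitted values into a region where the equations cannot be solved. Second, the thresholds depend on the number of observations, so the theory covers studies with more parameters than subjects. Our proofs borrow two ideas from robust regression: the leave-one-out argument of \citet{ElKaroui2013}, and the use of Poincar\'e-type inequalities to study an estimator about its own mean, as in \citet{Lei2018}.

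Section~\ref{sec:tgee} reviews the model and the estimator. Section~\ref{sec:theory} gives the conditions and the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Tensor Generalized Estimating Equations}\label{sec:tgee}

\subsection{Notations and Preliminaries}

There are $n$ independent subjects with $m$ visits each. We list the observations subject by subject and index them by $j=1,\dots,N$. A subscript $[i]$ selects the rows that belong to subject $i$. Observation $j$ consists of a response $Y_j$ and an image $\bm X_j\in\Real^{p_1\times\cdots\times p_D}$. The order $D$ is fixed, and the images are nonrandom unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_q$ for the $\ell_q$ norm, and $\|\cdot\|_F$ for the Frobenius norm.

The coefficient array has a rank $R$ CANDECOMP/PARAFAC decomposition $\bm B=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}$. Its factors can be rescaled without changing $\bm B$, so we normalize them as in \citet{Zhou2013}. For $D>2$, one entry of each $\beta_d^{(r)}$ with $d<D$ is set to one. For $D=2$, an $R\times R$ block of the first factor matrix is set to the identity. The remaining entries form the parameter $\beta\in\Real^p$, with true value $\beta_0$. For fixed $R$, $p$ has the order of $\sum_dp_d$. The case $D=R=1$ is regression on a vector.

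The mean model is
\[
EY_j=\mu\{\theta_j(\beta_0)\},\qquad \theta_j(\beta)=\langle \bm B(\beta),\bm X_j\rangle .
\]
Our positive results use only that $\theta_j$ is a polynomial of degree at most $D$, so coefficients of ordinary covariates may be included in $\beta$.

\subsection{The Estimating Equations}

Let $\theta'(\beta)$ be the $N\times p$ Jacobian of $\theta=(\theta_1,\dots,\theta_N)\T$, and let $A(\beta)=\diag[\mu'\{\theta_j(\beta)\}]$. Let $\bm R(\alpha)$ be the working correlation matrix, with parameter $\alpha\in\Real^k$, and put $Q(\alpha)=I_n\otimes\bm R(\alpha)^{-1}$. Given an estimate $\hat\alpha$, which may use the same data, the tensor GEE is
\begin{equation}\label{eq:gee}
\theta'(\beta)\T A^{1/2}(\beta)\,Q(\hat\alpha)\,A^{-1/2}(\beta)\,[Y-\mu\{\theta(\beta)\}]=0 .
\end{equation}
\citet{Zhang2014} also include an equation for each normalized entry. By the invariance of $\bm B$, those equations are linear combinations of the ones in \eqref{eq:gee}.

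Let $\tilde\alpha$ be a nonrandom approximation of $\hat\alpha$, which may depend on $N$. The matrix $\bm R(\tilde\alpha)$ need not be the true correlation. With all terms evaluated at $\beta_0$ and $\tilde\alpha$, the two parts of the sandwich variance are
\[
\tilde D=\theta'{}\T A^{1/2}QA^{1/2}\theta',\qquad
\tilde M=\Cov\big(\theta'{}\T A^{1/2}QA^{-1/2}Y\big).
\]

\section{Theory}\label{sec:theory}

Throughout this section $N\to\infty$ and $p\to\infty$, and the rank is known. We list the conditions in Section~\ref{sec:cond}, establish consistency and normality in Section~\ref{sec:main}, and show that the ranges are sharp in Section~\ref{sec:sharp}.

\subsection{Regularity Conditions}\label{sec:cond}

Let $\epsilon=Y-EY$, and let $K\ge1$ be a constant.

\begin{enumerate}
\item[(C1)] $E\exp(a\T\epsilon)\le\exp(K\|a\|^2)$ for all $a\in\Real^N$, and $\lambda_{\min}\{\Cov(\epsilon)\}\ge1/K$.

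\item[(C2)] The observations can be partitioned into blocks $I$ of size at most $K$ such that $\|\Cov(\epsilon_I\mid\epsilon_{-I})\|\le K$ and, for every square integrable $f$,
\[
\Var f(\epsilon)\le K\sum_IE\,\Var\{f(\epsilon)\mid\epsilon_{-I}\}.
\]

\item[(C3)] Within distance $1/K$ of each $\theta_j(\beta_0)$, the function $\mu$ is three times continuously differentiable, $1/K\le\mu'\le K$, and $|\mu''|,|\mu'''|\le K$.

\item[(C4)] $\|\theta'(\beta_0)\|^2\le KN$, $\lambda_{\min}(\tilde D)\ge N/K$, and $\max_j\|\nabla\theta_j(\beta_0)\|^2\le Kp$.

\item[(C5)] For $\|\beta-\beta_0\|\le K^{-1}\sqrt{p/N}$ and all unit vectors $u_1,u_2$,
\[
\max_j\{u_1\T\nabla^2\theta_j(\beta)u_2\}^2\le Kp,\qquad
\sum_j\{u_1\T\nabla^2\theta_j(\beta)u_2\}^2\le KN .
\]

\item[(C6)] The dimension $k$ is fixed and $\hat\alpha-\tilde\alpha=o_p(1)$. On the cube $\|\alpha-\tilde\alpha\|_\infty\le1/K$, the entry $Q_{jl}(\alpha)$ and its partial derivatives up to order $k+1$ are continuous and bounded in absolute value by $\omega_{jl}$, where $\omega_{jl}=\omega_{lj}$ and $\sum_l\omega_{jl}\le K$.

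\item[(C7)] $pN^{-1/2}\|\hat\alpha-\tilde\alpha\|=o_p(1)$, and $\max_i\|\theta'_{[i]}(\beta_0)\|^2=o(N)$.
\end{enumerate}

We first compare these with conditions (A1*)--(A9*) of \citet{Zhang2014}, two of which need to be amended. For $D\ge2$, the eigenvalue lower bound in (A3*) can hold only after the factors are normalized, because rescaling gives a null vector of the Jacobian. The lower bound in (A9*) cannot hold, because $\nabla^2\theta_j$ has zero diagonal. We therefore read (A3*) in the normalized parameter and (A9*) as a bound on $\|\nabla^2\theta_j\|$.

So read, their conditions imply ours for fixed $m$, the identity, logit or log link, and $p=o(n^{2/3})$. Conditions (C1) and (C3)--(C5) follow from their tail, link, eigenvalue and boundedness assumptions. Condition (C2) is automatic: take the subjects as blocks and apply the inequality of \citet{EfronStein1981}. For (C6), take the entries of $\bm R^{-1}$ as $\alpha$, so that any working structure is allowed. Their rate $\|\hat\alpha-\tilde\alpha\|=O_p(\sqrt{p/n})$ gives the first part of (C7). The second part says that no subject dominates, and follows from (C4) whenever $p=o(n)$.

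When $m$ diverges, (C1) and (C2) express weak dependence over time. Both hold for Gaussian responses whose covariance has eigenvalues bounded away from zero and infinity \citep{Amit1996}. For binary responses, (C2) and the tail bound in (C1) hold when the row and column sums of Dobrushin's interdependence matrix are bounded by a constant less than one \citep{Kulske2003,Wu2006}. The bounds in (C6) hold uniformly in $m$ for the AR(1) and exchangeable working structures, with parameter in a compact subset of $(0,1)$.

For random images we use one more condition.

\begin{enumerate}
\item[(C8)] The number $m$ is fixed, and the subjects are independent, images included. For each $j$ and each nonrandom $\beta$ with $0<\|\beta-\beta_0\|\le1$,
\[
E\exp\big[\{\theta_j(\beta)-\theta_j(\beta_0)\}^2/(K\|\beta-\beta_0\|^2)\big]\le2 .
\]
\end{enumerate}
This holds when the vectorized images are sub-Gaussian vectors and the true factors have bounded norms. The images of one subject may be arbitrarily dependent. Under (C8), we require (C1)--(C5) to hold conditionally on the images, for all images in a set of probability tending to one.

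\subsection{Asymptotics for Diverging Dimension}\label{sec:main}

We begin with existence and consistency.

\begin{theorem}\label{thm:cons}
Assume (C1)--(C6), and either
\begin{enumerate}
\item[(a)] $p=o(N^{2/3})$, or
\item[(b)] (C8) holds and $p=o(n/\log n)$.
\end{enumerate}
Then, with probability tending to one, \eqref{eq:gee} has a root $\hat\beta$, and
\begin{equation}\label{eq:cons}
\|\hat\beta-\beta_0\|=O_p(\sqrt{p/N}),\qquad
\max_j|\theta_j(\hat\beta)-\theta_j(\beta_0)|=o_p(1).
\end{equation}
Any two sequences of roots satisfying \eqref{eq:cons} agree with probability tending to one.
\end{theorem}

For fixed $m$, part (a) extends Theorem 3 of \citet{Zhang2014} from $o(n^{1/2})$ to $o(n^{2/3})$. The working correlation may still be misspecified, and its estimate no longer needs any rate of convergence. Part (a) does not even require $n$ to diverge.

Next we give the limit distribution over the same range.

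\begin{theorem}\label{thm:norm}
Assume (C7) and the conditions of Theorem~\ref{thm:cons}, in either case. There are vectors $\Delta\in\Real^p$, nonrandom given the images, with $\|\Delta\|=O(p/\sqrt N)$, such that for every sequence of nonrandom unit vectors $b$,
\[
b\T\big\{\tilde M^{-1/2}\tilde D(\hat\beta-\beta_0)-\Delta\big\}\to\mathrm{Normal}(0,1)\quad\text{in distribution.}
\]
In particular,
\begin{equation}\label{eq:norm}
b\T\tilde M^{-1/2}\tilde D(\hat\beta-\beta_0)\to\mathrm{Normal}(0,1)\quad\text{in distribution}
\end{equation}
whenever $b\T\Delta\to0$, and hence for every $b$ when $p=o(N^{1/2})$.
\end{theorem}

Statement \eqref{eq:norm} is the conclusion of Theorem 4 of \citet{Zhang2014}, obtained there for $p=o(n^{1/3})$. Beyond $N^{1/2}$, it still holds for all $b$ in a hyperplane. Moreover, for fixed $c>0$, only a fraction $O(p/N)$ of the vectors in any orthonormal basis can have $|b\T\Delta|>c$. To illustrate the gain from repeated visits, take $m=n^2$. Then the root is consistent for $p=o(n^2)$, and \eqref{eq:norm} holds for every $b$ when $p=o(n^{3/2})$.

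\subsection{Sharpness}\label{sec:sharp}

Both thresholds are attained in a correctly specified model with binary responses.

\begin{theorem}\label{thm:sharp}
Fix $D\ge1$. Let $R=1$ and $p_1=\cdots=p_D$, let $m$ be even, and suppose $n\to\infty$ and $p=o(N)$. There are a constant $C_0$ and two sequences of logistic models with the following properties. Both satisfy (C1)--(C7), have images with uniformly bounded entries, and use the true correlation as the working correlation.
\begin{enumerate}
\item[(a)] In the first, if $\liminf p/\sqrt N>0$, there are unit vectors $b$ for which \eqref{eq:norm} fails for every consistent sequence of roots.
\item[(b)] In the second, if $p\ge C_0N^{2/3}$, then with probability tending to one \eqref{eq:gee} has no root with $\|\beta-\beta_0\|\le1/2$.
\end{enumerate}
\end{theorem}

The case $D=1$ is the logistic GEE with vector covariates. Part (b) also shows that some further assumption on the images, such as (C8), is needed in Theorem~\ref{thm:cons}(b).

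\section{Discussions}\label{sec:disc}

We have shown that, over the designs allowed by (C1)--(C7), the critical dimension of the tensor GEE is $N^{2/3}$ for consistency and $N^{1/2}$ for normality of all contrasts. Between the two, the sandwich variance remains correct and only the center of the limit changes.

Several questions remain. As in \citet{Zhang2014}, the results are local, and we do not show that a particular algorithm finds the root. We do not know whether $n/\log n$ is sharp for random images. When $m$ diverges, our conditions exclude an unstructured working correlation, and also a true correlation with unbounded eigenvalues. The thresholds may be different in those cases.

\section*{Appendix: Technical Proofs}

\subsection*{Outline of the proofs}

When $p\gg N^{1/2}$, the fitted values are not uniformly close to the truth over a ball of radius $\sqrt{p/N}$, so the Jacobian of \eqref{eq:gee} cannot be controlled on that ball. We therefore modify the equations wherever a fitted value is far from its target. Lemmas~\ref{lem:var} and~\ref{lem:good} collect the probability bounds. Lemma~\ref{lem:root} solves the modified equations by contraction. Lemma~\ref{lem:fit} shows that the modification is inactive at the solution, which gives Theorem~\ref{thm:cons}. Lemma~\ref{lem:infl} describes the effect of resampling one block. Together with Lemma~\ref{lem:var}, it shows that the nonlinear part of the root is nearly constant in each direction, which gives Theorem~\ref{thm:norm}. The proof of Theorem~\ref{thm:sharp} is a separate construction.

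\subsection*{Notations and the modified equations}

Put $h=p/N$ and $\eta=\sqrt{h\log N}$, so that $\eta\to0$ in both cases of Theorem~\ref{thm:cons}. The letters $C,c$ denote positive constants, and $N$ is taken large. In case (b) we argue conditionally on images satisfying (C1)--(C5), unless stated otherwise. Define
\[
z(v)=\theta(\beta_0+v/\sqrt N)-\theta(\beta_0),\qquad G(v)=z'(v),\qquad G=G(0),
\]
and let $\cV=\{v:\|v\|\le L\sqrt p\}$ for a large constant $L$.

Let $\kappa_r=N^{-1/2}p^{-(r-2)/2}$. For $r\ge2$, $x\in\cV$ and unit vectors $u_1,\dots,u_r$,
\begin{equation}\label{eq:poly}
\|z^{(r)}(x)[u_1,\dots,u_r]\|\le C\kappa_r,\qquad
\|z^{(r)}(x)[u_1,\dots,u_r]\|_\infty\le C\sqrt h\,\kappa_r .
\end{equation}
Indeed, (C5) is the case $r=2$, $\|x\|\le\sqrt p/K$. For a unit vector $u$, the coefficients of the polynomial $t\mapsto z''(t\sqrt p\,u/K)[u_1,u_2]$ are fixed linear combinations of its values at $D$ points of $[-1,1]$. Polarization then gives \eqref{eq:poly} at $x=0$, and Taylor's formula extends it to $\cV$. With (C4), it follows that for $x\in\cV$,
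\begin{equation}\label{eq:G}
\begin{gathered}
\|G(x)\|\le C,\qquad \|G(x)-G\|\le C\sqrt h,\qquad \|G(x)u\|_\infty\le C\sqrt h\,\|u\|,\\
\|z(x)-Gx\|\le C\sqrt{ph},\qquad \|z(x)-Gx\|_\infty\le Ch\sqrt p .
\end{gathered}
\end{equation}

Write $\theta_j=\theta_j(\beta_0)$ and $A=A(\beta_0)$, and consider the functions of $(z_j,z_l)$
\[
\Big\{\frac{\mu'(\theta_j+z_j)}{\mu'(\theta_l+z_l)}\Big\}^{1/2}
\quad\text{and}\quad
\Big\{\frac{\mu'(\theta_j+z_j)}{\mu'(\theta_l+z_l)}\Big\}^{1/2}\{\mu(\theta_l+z_l)-\mu(\theta_l)\}.
\]
Let $\delta\to0$ be a sequence to be chosen. Let $\chi$ be a fixed smooth function, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. In each of the two functions, keep the first order Taylor polynomial at zero and multiply the remainder by $\chi(z_j/\delta)\chi(z_l/\delta)$. Call the results $\phi_{jl}$ and $\psi_{jl}$. By (C3), the modified remainders have gradients bounded by $C\min(\delta,|z_j|+|z_l|)$ and Hessians bounded by $C$ on all of $\Real^2$. No constant below depends on $\delta$. Define
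\[
\Phi_j(z)=\sum_lQ_{jl}\{\phi_{jl}(z_j,z_l)\epsilon_l-\psi_{jl}(z_j,z_l)\},\qquad
F(v)=G(v)\T\Phi\{z(v)\}.
\]
If $\alpha=\hat\alpha$ and $\|z(v)\|_\infty\le\delta$, then $\sqrt NF(v)$ is the left side of \eqref{eq:gee} at $\beta=\beta_0+v/\sqrt N$.

Put $W=A^{1/2}QA^{-1/2}$ and $\Lambda=\diag[\mu''(\theta_j)/\{2\mu'(\theta_j)\}]$. Then $\Phi(0)=W\epsilon$ and $G\T\Phi'(0)G=-H+\Gamma$, where
\[
H=G\T WAG,\qquad \Gamma=G\T\Lambda\,\diag(W\epsilon)G-G\T W\Lambda\,\diag(\epsilon)G .
\]
By (C4) and (C6), there is a cube $\cA$ of fixed size, centered at $\tilde\alpha$, on which the eigenvalues of $H$ lie in $[c,C]$. The linear approximation of the root and the nonlinear part of $F$ are
\[
v^\circ=H^{-1}G\T W\epsilon,\qquad \cR(v)=F(v)-F(0)+Hv .
\]
A dot denotes the partial derivative in any one coordinate of $\alpha$. The objects $\Phi,F,W,H,\Gamma,\cR$ are linear in $Q$, so their dotted versions are obtained by replacing $Q$ with $\dot Q$.

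For an array $\varphi=(\varphi_{jl})$, let $|\varphi|_q=(\sum_{jl}\omega_{jl}|\varphi_{jl}|^q)^{1/q}$. Operations on arrays are entrywise. For $y\in\Real^N$ put $y^\sharp_{jl}=|y_j|+|y_l|$, so that $|y^\sharp|_q\le C\|y\|_q$. Put $e_{jl}=1+|\epsilon_l|$, and let $\Omega[\varphi]$ be the vector with entries $\sum_l\omega_{jl}e_{jl}\varphi_{jl}$. For all $z,y\in\Real^N$, the following hold entrywise:
\begin{equation}\label{eq:Phi}
\begin{gathered}
|\Phi'(z)y|\le C\Omega[y^\sharp],\qquad
|\{\Phi'(z)-\Phi'(0)\}y|\le C\Omega[\min(\delta,z^\sharp)y^\sharp],\\
|\Phi(z+y)-\Phi(z)-\Phi'(z)y|\le C\Omega[(y^\sharp)^2].
\end{gathered}
\end{equation}

\subsection*{Auxiliary lemmas}

For a block $I$, let $\epsilon^I$ be $\epsilon$ with $\epsilon_I$ redrawn from its conditional law given $\epsilon_{-I}$. Thus $\epsilon^I$ has the law of $\epsilon$. Put $\zeta_I=\epsilon^I-\epsilon$.

\begin{lemma}\label{lem:var}
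For every square integrable $f(\epsilon)$ and every measurable vector $\ell(\epsilon)\in\Real^N$,
\[
\Var f(\epsilon)\le CE\|\ell(\epsilon)\|^2+C\sum_IE\{f(\epsilon^I)-f(\epsilon)-\ell(\epsilon)\T\zeta_I\}^2 .
\]
In particular, $\Var(\epsilon\T S\epsilon)\le C\|S\|_F^2$ for every nonrandom matrix $S$.
\end{lemma}

\begin{proof}
We have $\Var\{f(\epsilon)\mid\epsilon_{-I}\}=\Var\{f(\epsilon^I)\mid\epsilon\}$. By (C2), this is at most $2K\|\ell_I\|^2$ plus twice the conditional second moment of the term in braces. Sum over $I$ and use (C2) again. For the second claim, take $S$ symmetric and $\ell=2S\epsilon$. The term in braces is then $\zeta_I\T S\zeta_I$, whose second moment is at most $C\|S_{II}\|_F^2$ by (C1).
\end{proof}

\begin{lemma}\label{lem:good}
There is a set $\cG\subset\Real^N$ with $P(\epsilon\notin\cG)\le C(N^{-10}+e^{-10p})$ on which
\begin{equation}\label{eq:good}
\begin{gathered}
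\|\epsilon\|_\infty\le C\sqrt{\log N},\qquad |e(Gu)^\sharp|_2\le C,\qquad \|\Gamma\|\le C\eta,\\
|(W\epsilon)\T z^{(r)}(0)[u_1,\dots,u_r]|\le C\sqrt p\,\kappa_r,\qquad
\|y\|\le C\sqrt p,\qquad \|Gy\|_\infty\le C\eta .
\end{gathered}
\end{equation}
These bounds hold for all $\alpha\in\cA$, $r\ge2$, unit vectors $u,u_1,\dots,u_r$ and $y\in\{v^\circ,\dot v^\circ\}$, and also with $\dot W,\dot\Gamma$ in place of $W,\Gamma$. Moreover, the variable
\[
\Xi=\sqrt{ph}+\sup_{\alpha,y}\big(\|Gy\|_4^2+\|\Gamma y\|+\|\dot\Gamma y\|\big)
\]
satisfies $E\Xi^2\le Cph$, and $\Xi\le C\eta\sqrt p$ on $\cG$. Neither $\cG$ nor these constants depend on $L$ or $\delta$.
\end{lemma}

\begin{proof}
We use three facts. First, let $\cN$ be a seminorm on $\Real^N$ with $\cN(x)\le\rho\|x\|$, and let $g$ be standard Gaussian. Under (C1), Talagrand's comparison inequality \citep[Theorems 8.5.5 and 8.6.1]{Vershynin2018} gives
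\begin{equation}\label{eq:tal}
P\big[\cN(\epsilon)>C\{E\cN(g)+t\rho\}\big]\le2e^{-t^2}.
\end{equation}
Second, for independent symmetric $d\times d$ matrices $Z_j$, Lemma 3.4 of \citet{Tropp2012} and Jensen's inequality give
\begin{equation}\label{eq:tropp}
E\lambda_{\max}\Big(\sum_jZ_j\Big)\le\log d+\lambda_{\max}\Big(\sum_j\log Ee^{Z_j}\Big).
\end{equation}
Third, the fundamental theorem of calculus in each coordinate gives, for any seminorm,
\begin{equation}\label{eq:sob}
\sup_{\alpha\in\cA}\cN\{f(\alpha)\}\le C\sum_{\mathcal S\subset\{1,\dots,k\}}\int_\cA\cN\{\partial_{\mathcal S}f(\alpha)\}\,d\alpha ,
\end{equation}
where $\partial_{\mathcal S}$ differentiates once in each coordinate in $\mathcal S$.

By \eqref{eq:sob} and (C6), it suffices to bound moments and Lipschitz constants for a fixed $\alpha$ and for objects of the following forms. The vector $y$ is $M\epsilon$, with $M$ nonrandom and $\|M\|\le C$. The matrix $W$ has $|W_{jl}|\le C\omega_{jl}$. The matrix $\Gamma$ is $\bar G\T\diag(V\epsilon)G$, where $\|V\|,\|\bar G\|\le C$ and the rows $\bar G_j$ have norm at most $C\sqrt h$. The last bound holds because $W$ has bounded absolute column sums.

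Let $\Pi_l=\sum_j\omega_{jl}(G_j\T G_j+G_l\T G_l)$, where $G_j$ is row $j$ of $G$. Then $\|\Pi_l\|\le Ch$, $\|\sum_l\Pi_l\|\le C$, and $|e(Gu)^\sharp|_2\le C+C\|\sum_l\epsilon_l^2\Pi_l\|^{1/2}$. The six seminorms behind \eqref{eq:good} obey the following bounds, up to constants.
\[
\begin{array}{c|cccccc}
\cN&\|\epsilon\|_\infty&\|\sum\epsilon_l^2\Pi_l\|^{1/2}&\|\Gamma\|&\|(W\epsilon)\T z^{(r)}(0)\|&\|y\|&\|Gy\|_\infty\\ \hline
E\cN(g)&\sqrt{\log N}&1&\eta&\sqrt p\,\kappa_r&\sqrt p&\eta\\
\rho&1&\sqrt h&\sqrt h&\kappa_r&1&\sqrt h
\end{array}
\]
The last row follows from \eqref{eq:poly} and \eqref{eq:G}. The first, fifth and sixth Gaussian means are elementary. The fourth follows from a net of cardinality $e^{Cp}$ on the product of $r\le D$ spheres. For the second, apply \eqref{eq:tropp} to $Z_l=cg_l^2\Pi_l/h$, for which $\log Ee^{Z_l}\preceq2c\Pi_l/h$ when $c$ is small. This gives $E\|\sum g_l^2\Pi_l\|\le C+Ch\log p\le C$. For the third, $\Cov(Vg)\preceq CI_N$, so by Jensen's inequality we may replace $Vg$ with $Cg$. Apply \eqref{eq:tropp} to the symmetric dilations of $tg_j\bar G_j\T G_j$. The resulting bound is $t^{-1}\log(2p)+Cth$, which is at most $C\eta$ for $t=\eta/h$. Now \eqref{eq:good} follows from \eqref{eq:tal}, with $t^2=10p$ in the fourth and fifth columns and $t^2=10\log N$ in the others.

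The bound for $\Xi$ on $\cG$ follows from \eqref{eq:good} and $\|Gy\|_4^2\le\|Gy\|_\infty\|Gy\|$. For the second moment, (C1) gives $E\|GM\epsilon\|_4^4\le CNh^2=Cph$. Next, $\Gamma y$ is $\bar G\T$ times the vector with entries $(V\epsilon)_j(GM\epsilon)_j$. Hence
\[
\|E\Gamma y\|^2\le Ch\|M\Cov(\epsilon)V\T\|_F^2\le Cph .
\]
Coordinate $a$ of $\Gamma y$ is the quadratic form in $\epsilon$ with matrix $V\T\diag(\bar G_{\cdot a})GM$. By Lemma~\ref{lem:var}, the variances of the coordinates sum to at most $C\sum_j\|\bar G_j\|^2\|G_j\|^2\le Cph$.
\end{proof}

We record some consequences that hold on $\cG$ for $x,x'\in\cV$. By \eqref{eq:G} and \eqref{eq:good},
\begin{equation}\label{eq:eG}
|e\{G(x)u\}^\sharp|_2\le C(1+\eta)\|u\|,\quad\text{and so}\quad
|e\{z(x)-z(x')\}^\sharp|_2\le C\|x-x'\| .
\end{equation}
If a vector $\xi$ satisfies $|\xi|\le\Omega[\varphi]$ entrywise, the Cauchy--Schwarz inequality now gives
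\begin{equation}\label{eq:CS}
\|G(x)\T\xi\|\le C|\varphi|_2,\qquad \|\xi\|\le C|e\varphi|_2 .
\end{equation}
In particular, $\Phi\{z(\cdot)\}$ is $C$-Lipschitz on $\cV$, so $\|\Phi\{z(x)\}-W\epsilon\|\le C\sqrt p$. Combining this with \eqref{eq:poly}, \eqref{eq:good} and the Taylor expansion of $z^{(r)}$ at zero, we get, for $r\ge2$ and unit vectors $u_i$,
\begin{equation}\label{eq:curv}
\big|\Phi\{z(x)\}\T z^{(r)}(x')[u_1,\dots,u_r]\big|\le C\sqrt p\,\kappa_r .
\end{equation}

\begin{lemma}\label{lem:root}
Let $L$ be large, $\epsilon\in\cG$ and $\alpha\in\cA$. Then $\|F'(x)+H\|\le C(\eta+\delta)$ on $\cV$. The map $F$ has a unique zero $\hat v$ in $\cV$, and $\|x-\hat v\|\le C\|F(x)\|$ for $x\in\cV$. The difference $w=\hat v-v^\circ$ satisfies $\|w\|+\|\dot w\|\le C\Xi$.
\end{lemma}

\begin{proof}
For $y\in\Real^p$,
\[
F'(x)y=z''(x)[y,\cdot]\T\Phi\{z(x)\}+G(x)\T\Phi'\{z(x)\}G(x)y .
\]
The first term has norm at most $C\sqrt h\|y\|$ by \eqref{eq:curv}. In the second, replace the right factor $G(x)$ with $G$, and then the left one. By \eqref{eq:G}, \eqref{eq:Phi} and the two bounds in \eqref{eq:CS}, each replacement costs at most $C\sqrt h\|y\|$. Comparing $\Phi'\{z(x)\}$ with $\Phi'(0)$ by \eqref{eq:Phi}, we obtain
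\begin{equation}\label{eq:jac}
\|\cR'(x)y\|\le C\sqrt h\|y\|+\|\Gamma y\|+C\big|\min\{\delta,z(x)^\sharp\}(Gy)^\sharp\big|_2 .
\end{equation}
The same bound holds for $\dot\cR$, with $\dot\Gamma$. Thus $\cR'$ and $\dot\cR'$ have norm at most $C(\eta+\delta)$ on $\cV$.

Choose $L$ so that $\|v^\circ\|\le L\sqrt p/4$ on $\cG$. The map $v\mapsto v+H^{-1}F(v)=v^\circ+H^{-1}\cR(v)$ sends $\cV$ into its interior and has Lipschitz constant $o(1)$. This gives the unique zero and the bound on $\|x-\hat v\|$.

Now take $y\in\{v^\circ,\dot v^\circ\}$ and $t\in[0,1]$. By H\"older's inequality, the last term of \eqref{eq:jac} is at most
\[
C\|Gv^\circ\|_4\|Gy\|_4+C\|z(x)-tGv^\circ\|\,\|Gy\|_\infty .
\]
Using \eqref{eq:G} and \eqref{eq:good}, we conclude that
\begin{equation}\label{eq:dir}
\|\cR'(x)y\|+\|\dot\cR'(x)y\|\le C\Xi+C\eta\|x-tv^\circ\| .
\end{equation}
Integration along $x=tv^\circ$ gives $\|\cR(v^\circ)\|+\|\dot\cR(v^\circ)\|\le C\Xi$. Since $F(v^\circ)=\cR(v^\circ)$, we get $\|w\|\le C\Xi$, and then $\|\dot\cR(\hat v)\|\le C\Xi$. By the implicit function theorem we may differentiate $Hw=\cR(v^\circ+w)$ in $\alpha$:
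\[
\{H-\cR'(\hat v)\}\dot w=-\dot Hw+\dot\cR(\hat v)+\cR'(\hat v)\dot v^\circ .
\]
By \eqref{eq:dir} with $t=1$, the right side has norm at most $C\Xi$.
\end{proof}

Put $U=\sup_{\alpha\in\cA}\|z(\hat v)\|_\infty$ on $\cG$, and $U=0$ elsewhere. Note that $U\le C\sqrt p$. The next lemma is where the two cases of Theorem~\ref{thm:cons} differ.

\begin{lemma}\label{lem:fit}
There is a sequence $\nu\to0$, not depending on $\delta$, such that $EU^2\le\nu^2$ and $P(\eta U>\nu)\le N^{-6}$. In case (b), this holds conditionally for all images in a set of probability tending to one.
\end{lemma}

\begin{proof}
In case (a), \eqref{eq:G}, \eqref{eq:good} and Lemma~\ref{lem:root} give $U\le C\eta+C\sqrt h\,\Xi$. By Lemma~\ref{lem:good},
\[
EU^2\le C(\eta^2+p^3/N^2)\to0 .
\]
The bound for $\Xi$ on $\cG$ also gives $\eta U\le C\eta^2(1+\sqrt{ph})\le CN^{-1/6}\log N$.

In case (b), we treat the images as random and first fix $\alpha$. Since $Q$ is block diagonal, $F=\sum_iF_i$, where $F_i$ depends only on subject $i$. Let $v_{-i}$ be the zero of $F-F_i$ in $\cV$ if this map is defined and has exactly one zero there. Otherwise let $v_{-i}=0$. Then $v_{-i}$ is independent of subject $i$, and $\|v_{-i}\|/\sqrt N\le L\sqrt h$. By (C8), for a large enough constant $C$,
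\[
P\big\{\max_i\|z_{[i]}(v_{-i})\|>C\eta\big\}\le N^{-k-8}.
\]
Suppose the images satisfy (C1)--(C5) and $\epsilon\in\cG$. As $m$ is fixed, \eqref{eq:poly}, \eqref{eq:G} and \eqref{eq:Phi} give, for $x\in\cV$,
\begin{gather*}
\|F_i(x)\|\le C\eta\{1+\|z_{[i]}(x)\|\},\\
\|F_i'(x)\|\le C\sqrt{\log N}\,\big\{h+\sqrt{h/N}(1+\sqrt{ph})\big\}\le C\eta .
\end{gather*}
So the contraction argument of Lemma~\ref{lem:root} applies to $F-F_i$, and $v_{-i}$ is its zero. Hence $\|\hat v-v_{-i}\|\le C\|F(v_{-i})\|=C\|F_i(v_{-i})\|$, and
\[
\|z_{[i]}(\hat v)\|\le\|z_{[i]}(v_{-i})\|+C\sqrt h\,\eta\{1+\|z_{[i]}(v_{-i})\|\}.
\]
Take a union bound over a grid of mesh $1/N$ in $\cA$. On $\cG$, the root $\hat v$ is $C\sqrt p$-Lipschitz in $\alpha$, by Lemmas~\ref{lem:good} and~\ref{lem:root}. Therefore the probability that the images satisfy (C1)--(C5) and $U>C\eta$ is at most $CN^{-8}$. By Markov's inequality, the conditional probability of $U>C\eta$ is at most $N^{-6}$ for all images in a set of probability tending to one. Both claims follow, since $U\le C\sqrt p$.
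\end{proof}

For the last lemma, fix $\alpha=\tilde\alpha$. The map $\Phi(z)$ is affine in $\epsilon$, with coefficient matrix $W(z)=\{Q_{jl}\phi_{jl}(z_j,z_l)\}$. Here $W(0)=W$, and
\begin{equation}\label{eq:W}
|W_{jl}(z+y)-W_{jl}(z)|\le C\omega_{jl}\|y\|_\infty .
\end{equation}
On $\cG$, define $J=-F'(\hat v)^{-1}G(\hat v)\T W\{z(\hat v)\}$. Lemma~\ref{lem:root}, \eqref{eq:G} and \eqref{eq:W} give
\begin{equation}\label{eq:J}
\|J-H^{-1}G\T W\|\le C(\eta+\delta+U).
\end{equation}

\begin{lemma}\label{lem:infl}
Suppose that $\epsilon$ and all the $\epsilon^I$ lie in $\cG$, and that $\varrho=\eta(1+U)\le1$, where $U$ and $J$ are evaluated at $\epsilon$. Let $d_I=\hat v(\epsilon^I)-\hat v(\epsilon)$. Then the matrix $\mathcal E$ with columns $d_I-J\zeta_I$ satisfies $\|\mathcal E\|\le C\varrho^2$.
\end{lemma}

\begin{proof}
Write $z=z(\hat v)$, $G_0=G(\hat v)$, $G_I=G(\hat v+d_I)$ and $y_I=z(\hat v+d_I)-z$. Since $\|\zeta_I\|_1\le C\sqrt{\log N}$, Lemma~\ref{lem:root} applied at $\epsilon^I$ gives
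\[
\|d_I\|\le C\|G_0\T W(z)\zeta_I\|\le C\sqrt h\,\|W(z)\zeta_I\|_1\le C\varrho .
\]
By \eqref{eq:poly}, \eqref{eq:G} and \eqref{eq:eG},
\begin{equation}\label{eq:y}
\begin{gathered}
\|y_I\|_\infty\le C\sqrt h\,\varrho,\qquad |ey_I^\sharp|_2\le C\varrho,\\
\|y_I-G_0d_I\|+h^{-1/2}\|y_I-G_0d_I\|_\infty\le CN^{-1/2}\varrho^2 .
\end{gathered}
\end{equation}
Subtract the equation $G_0\T\Phi(z)=0$ from $G_I\T\{\Phi(z+y_I)+W(z+y_I)\zeta_I\}=0$. This gives $-F'(\hat v)(d_I-J\zeta_I)=r_{1I}+\dots+r_{5I}$, where
\begin{align*}
r_{1I}&=\{G_I-G_0-z''(\hat v)[d_I,\cdot]\}\T\Phi(z),\\
r_{2I}&=(G_I-G_0)\T\{\Phi(z+y_I)-\Phi(z)+W(z+y_I)\zeta_I\},\\
r_{3I}&=G_0\T\Phi'(z)(y_I-G_0d_I),\\
r_{4I}&=G_0\T\{W(z+y_I)-W(z)\}\zeta_I,\\
r_{5I}&=G_0\T\{\Phi(z+y_I)-\Phi(z)-\Phi'(z)y_I\}.
\end{align*}
We bound the five matrices with these columns.

Each of $r_{1I},r_{2I},r_{3I}$ has norm at most $CN^{-1/2}\varrho^2$. For $r_{1I}$, use \eqref{eq:curv} with $r=3$. For $r_{2I}$, pair the two bounds in \eqref{eq:poly} with $\|\Phi(z+y_I)-\Phi(z)\|\le C\varrho$ and $\|W(z+y_I)\zeta_I\|_1\le C\varrho/\sqrt h$, respectively. For $r_{3I}$, use \eqref{eq:Phi}, \eqref{eq:CS} and \eqref{eq:y}. There are at most $N$ blocks, so these three matrices have Frobenius norm at most $C\varrho^2$.

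By \eqref{eq:W} and \eqref{eq:y}, entry $j$ of $\{W(z+y_I)-W(z)\}\zeta_I$ is at most $C\varrho^2\sum_{l\in I}\omega_{jl}$ in absolute value. These bounds have row and column sums at most $C\varrho^2$. So the fourth matrix has spectral norm at most $C\varrho^2$.

For the fifth, let $\mathcal D$ be the matrix with columns $d_I$. By \eqref{eq:G} and \eqref{eq:y}, every entry of the array $\sum_I(y_I^\sharp)^2$ is at most $Ch(\|\mathcal D\|^2+\varrho^4)$. If $\sum_Ic_I^2=1$, then \eqref{eq:Phi}, \eqref{eq:CS} and the Cauchy--Schwarz inequality give
\begin{align*}
\Big\|\sum_Ic_Ir_{5I}\Big\|^2&\le C\Big|\sum_I|c_I|(y_I^\sharp)^2\Big|_2^2\\
&\le Ch(\|\mathcal D\|^2+\varrho^4)\sum_Ic_I^2|y_I^\sharp|_2^2
\le Ch\varrho^2(\|\mathcal D\|^2+\varrho^4).
\end{align*}

The $\zeta_I$ have disjoint supports, so \eqref{eq:J} gives $\|\mathcal D\|\le\|\mathcal E\|+C\varrho/\sqrt h$. Altogether $\|\mathcal E\|\le C\varrho^2+C\sqrt h\,\varrho\|\mathcal E\|$, and the claim follows since $h\to0$.
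\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cons}}

Choose $\delta\to0$ with $\delta\ge\sqrt\nu$. By (C6) and Lemmas~\ref{lem:good} and~\ref{lem:fit}, with probability tending to one we have $\hat\alpha\in\cA$, $\epsilon\in\cG$ and $U\le\delta$. On this event, $\hat\beta=\beta_0+\hat v(\hat\alpha)/\sqrt N$ solves \eqref{eq:gee}, and \eqref{eq:cons} follows.

Now take two sequences of roots that satisfy \eqref{eq:cons}. Take $L$ large and let $\delta\to0$ slowly. With probability arbitrarily close to one, both then correspond to zeros of $F$ in $\cV$. They are equal by Lemma~\ref{lem:root}. \qed

\subsection*{Proof of Theorem~\ref{thm:norm}}

All terms are evaluated at $\tilde\alpha$ unless indicated, and we set $w=0$ outside $\cG$. We have $\tilde D=NH$ and $\tilde M=N\Sigma$, where $\Sigma=G\T W\Cov(\epsilon)W\T G$. For a unit vector $u$, the identity $u\T Hu=(W\T Gu)\T AGu$ shows that $\|W\T Gu\|\ge c$. So the eigenvalues of $\Sigma$ lie in $[c,C]$. Define
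\[
\Delta=\Sigma^{-1/2}H\,Ew,\qquad a=H\Sigma^{-1/2}b .
\]
Then $\|a\|\le C$, and $\|\Delta\|\le CE\Xi\le Cp/\sqrt N$. With probability tending to one, the statistic in the theorem equals
\begin{equation}\label{eq:split}
a\T v^\circ+a\T(w-Ew)+a\T\{v^\circ(\hat\alpha)-v^\circ\}+a\T\{w(\hat\alpha)-w\}.
\end{equation}

The first term is $\xi\T\epsilon$ with $\xi=W\T G\Sigma^{-1/2}b$, and has variance one. Since $W$ is block diagonal, $\max_i\|\xi_{[i]}\|\le C\max_i\|G_{[i]}\|\to0$ by (C7). By (C1),
\[
\sum_iE(\xi_{[i]}\T\epsilon_{[i]})^4\le C\sum_i\|\xi_{[i]}\|^4\to0 .
\]
Lyapunov's theorem shows that this term is asymptotically standard normal.

By \eqref{eq:sob}, $E\sup_\alpha|a\T\dot v^\circ|\le C$, so the third term is $o_p(1)$. By Lemma~\ref{lem:root}, the fourth is at most $C\Xi\|\hat\alpha-\tilde\alpha\|$ in absolute value, which is $o_p(1)$ by (C7).

It remains to show that $\Var(a\T w)\to0$. When $p\le N^{1/3}$, this follows from $E\|w\|^2\le Cph$. When $p>N^{1/3}$, we have $P(\epsilon\notin\cG)\le CN^{-10}$. Apply Lemma~\ref{lem:var} to $f=a\T w$, with $\ell=(J-H^{-1}G\T W)\T a$ on $\cG$ and $\ell=0$ elsewhere. By \eqref{eq:J} and Lemma~\ref{lem:fit},
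\[
E\|\ell\|^2\le C(\eta+\delta+\nu)^2\to0 .
\]
Outside an event of probability at most $CN^{-6}$, the hypotheses of Lemma~\ref{lem:infl} hold with $\varrho\le\eta+\nu$. Since $v^\circ$ is linear in $\epsilon$, we then have
\[
\sum_I\{f(\epsilon^I)-f(\epsilon)-\ell\T\zeta_I\}^2=\|\mathcal E\T a\|^2\le C(\eta+\nu)^4\to0 .
\]
Always $|f|,\|\ell\|\le C\sqrt p$, and $E\|\zeta_I\|^4\le C$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $CNp\cdot N^{-3}\to0$ to the expectation of this sum. Hence the second term of \eqref{eq:split} is $o_p(1)$.

In case (b), all bounds are uniform over the images in the set given by Lemma~\ref{lem:fit}, and we set $\Delta=0$ outside that set. So the limit also holds unconditionally. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

\emph{Step 1: reduction to a vector model.} Write the factors as $(1,\gamma_1),\dots,(1,\gamma_{D-1})$ and $(t,\gamma_D)$, so that $\beta=(t,\gamma_1,\dots,\gamma_D)$. The entries of $\bm B$ with at most one index different from one are $t,t\gamma_1,\dots,t\gamma_{D-1},\gamma_D$. Let $O$ be an orthogonal matrix with entries of size at most $Cp^{-1/2}$, such as the discrete cosine matrix. Put
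\[
\xi(\beta)=(t,\,tO\gamma_1,\dots,tO\gamma_{D-1},\,O\gamma_D).
\]
Name the coordinates of $\xi$ as $t,s,a_1,\dots,a_q$, where $q=p-2$ and $s$ is a coordinate of $O\gamma_D$. Every linear function of $\xi$ equals $\langle\bm B,\bm X\rangle$ for some image $\bm X$. The true values are $t=1$, $s=0$ and $a_l=p^{-1/2}$.

If $\|\beta-\beta_0\|\le1/2$, then $t\in[1/2,3/2]$. On this ball the Jacobian of $\xi$, its inverse and the second derivative of $\xi$ are bounded. So \eqref{eq:gee} is equivalent there to the ordinary GEE in $\xi$.

\emph{Step 2: the two designs.} Form $N/2$ independent pairs of binary responses, with correlation $1/2$ within each pair. Let $T=\lfloor N/(8p)\rfloor$, which tends to infinity, and write $\tau=\sqrt p\,s$. The linear predictors are as follows.
\begin{enumerate}
\item[(i)] For each $l\le q$, there are $T$ pairs with predictor $\sqrt p\,a_l$ at both visits, and $T$ pairs with predictor $s+2\sqrt p\,a_l$ at both visits.
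\item[(ii)] In the second model only, there are $T$ pairs with predictors $(\tau-t,3\tau)$, and $T$ pairs with predictors $(-\tau-t,3\tau)$.
\item[(iii)] The remaining pairs, at least $N/4$ in number, have predictor $t$ at both visits.
\end{enumerate}
The correlation $1/2$ is feasible. The two true predictors in a pair differ by at most one, so the largest feasible correlation is at least $e^{-1/2}$. List the pairs group by group and deal them to the $n$ subjects in rotation. The working correlation is the true one, so $Q$ has diagonal blocks $\frac23\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$.

The image entries and the true predictors are bounded. The coefficient vector of each predictor has squared norm at most $Cp$, and the sum of squares of the predictors lies between $cN\|\xi\|^2$ and $CN\|\xi\|^2$. For a single subject, this sum is at most $C(m+p)\|\xi\|^2$. With Step 1, and with the pairs as blocks, these facts give (C1)--(C7).

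\emph{Step 3: the bias from the groups in (i).} Let $\bar Y_{l1}$ and $\bar Y_{l2}$ be the mean responses in the two halves of group $l$, and put $V_l=\bar Y_{l1}+2\bar Y_{l2}$. With $x=\sqrt p\,a_l$, the equation for $a_l$ is
\[
\mu(x)+2\mu(s+2x)=V_l .
\]
For $V\in(0,3)$, let $\pi(V,s)$ be the value of $\mu(s+2x)$ at the unique solution of $\mu(x)+2\mu(s+2x)=V$. Set $\pi(0,s)=0$ and $\pi(3,s)=1$. At any root, the groups in (i) contribute $\frac43\Psi(s)$ to the equation for $s$, where
\[
\Psi(s)=T\sum_{l=1}^q\{\bar Y_{l2}-\pi(V_l,s)\}.
\]
Implicit differentiation gives
\[
\partial_s\pi=\frac{\mu'(x)\mu'(s+2x)}{\mu'(x)+4\mu'(s+2x)}\in(0,\tfrac14],\qquad
\partial_V\pi(V,0)=\frac{2}{4+\cosh^2x/\cosh^2(x/2)} .
\]
Thus $\Psi$ is nonincreasing, and $|\Psi(s)-\Psi(0)|\le\sqrt p\,T|\tau|/4$.

At $V=EV_l$ and $s=0$, we have $x=1$, $\pi=E\bar Y_{l2}$, $\partial_V\pi>0$ and $\partial_V^2\pi<0$. The function $\pi(\cdot,0)$ is smooth near this point and Lipschitz on $[0,3]$. The variance of $V_l$ is a fixed positive multiple of $1/T$, and its $r$th absolute central moment is $O(T^{-r/2})$. By Taylor expansion, the independent variables $T\{\bar Y_{l2}-\pi(V_l,0)\}$ therefore have mean $c_0+o(1)$, variance $\{c_1+o(1)\}T$ and fourth central moment $O(T^2)$, with $c_0,c_1>0$. By Lyapunov's theorem,
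\begin{equation}\label{eq:Psi}
E\Psi(0)=\{c_0+o(1)\}p,\qquad
\frac{\Psi(0)-E\Psi(0)}{\sqrt{c_1N/8}}\to\mathrm{Normal}(0,1)\quad\text{in distribution.}
\end{equation}

\emph{Step 4: part (a).} In the first model, any root with $\|\beta-\beta_0\|\le1/2$ satisfies $\Psi(\hat s)=0$. So $\hat s>0$ whenever $\Psi(0)>0$. If $\liminf p/\sqrt N>0$, then \eqref{eq:Psi} gives $\liminf P(\hat s>0)>1/2$ for every consistent sequence of roots. Since $s$ is linear in $\beta$ and vanishes at $\beta_0$, there is a unit vector $b$ for which the statistic in \eqref{eq:norm} is a positive multiple of $\hat s$. Hence \eqref{eq:norm} fails for this $b$.

\emph{Step 5: part (b).} In the second model, the equation for $s$ is
\begin{equation}\label{eq:s}
\tfrac43\Psi(s)+\sqrt p\,T\,\Upsilon(\tau,t)=0,
\end{equation}
where the second term comes from the groups in (ii). Let $\bar y_+$ and $\bar y_-$ be the mean responses at the second visit in those two groups. For the logit link, $\sqrt{\mu'(x)}=1/\{2\cosh(x/2)\}$. In each pair, the only unbounded entry of $A^{1/2}QA^{-1/2}$ is therefore the one in row one and column two. This gives
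\[
\Upsilon(\tau,t)=\frac23\cosh\frac{3\tau}2
\left[\frac{\mu(3\tau)-\bar y_+}{\cosh\{(\tau-t)/2\}}-\frac{\mu(3\tau)-\bar y_-}{\cosh\{(\tau+t)/2\}}\right]+O(1),
\]
uniformly in $\tau\in\Real$, $t\in[1/2,3/2]$ and the responses. Consequently, uniformly in $t$ and the responses,
\[
\tfrac32e^{-|\tau|}\Upsilon(\tau,t)\to
\begin{cases}
(1-\bar y_+)e^{t/2}-(1-\bar y_-)e^{-t/2},&\tau\to+\infty,\\
\bar y_-e^{t/2}-\bar y_+e^{-t/2},&\tau\to-\infty .
\end{cases}
\]
With probability tending to one, $\bar y_\pm\in[0.49,0.51]$, and both limits then exceed $0.2$. On this event, $\Upsilon(\tau,t)\ge ce^{|\tau|}-C$ for all $\tau$ and all $t\in[1/2,3/2]$.

If $p\ge C_0N^{2/3}$, then \eqref{eq:Psi} also gives $\Psi(0)\ge c_0p/2$ with probability tending to one. The left side of \eqref{eq:s} is then at least
\[
\tfrac23c_0p+\sqrt p\,T\big(ce^{|\tau|}-|\tau|/3-C\big)\ge\tfrac23c_0p-C_1N/\sqrt p ,
\]
where $C_1$ does not depend on $C_0$. This is positive when $C_0^{3/2}>3C_1/(2c_0)$. So \eqref{eq:gee} has no root with $\|\beta-\beta_0\|\le1/2$. \qed

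\end{document}
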